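\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\title{Optimal carbon market reserves with unknown abatement costs\\ A waterbed identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a regulator who adjusts the supply of allowances to observed emissions, and who sees neither the economic shocks nor the level of abatement costs. Firms are competitive and risk neutral, and emissions carry nondegenerate Brownian noise. Supply rules may be nonlinear, discontinuous and path dependent; rules and prices are required to have at most linear growth. We prove an exact identity which expresses the response of the market to a cost shift through the covariation of price and emissions. In the frictionless linear quadratic model of A\"id and Biagini, we use it to solve the regulator's minimax problem \emph{over all such rules}. No rule meets a target for expected emissions at two different cost levels. Cutting the worst-case miss to a fraction $S$ of that of a tax costs exactly an explicit constant times $\ln^2(1/S)$. The optimal aggregate rule is unique, and it is linear with power-law weights. For symmetric firms, the constant price policy and the static cap are two points of this frontier. Under the usual fine for non-compliance, the same law holds asymptotically for small noise if the regulator can randomise. In contrast, in the linear quadratic model, a rule that also uses the opening price meets the target at every cost level with arbitrarily small loss.
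\end{abstract}

\section{Introduction}

The supply of allowances in the European Union Emissions Trading System is no longer fixed in advance. Since 2019, the Market Stability Reserve (MSR) has adjusted it to the number of allowances in circulation. This number is a function of past supply and past emissions, so the MSR is a \emph{quantity-based} rule: it does not look at the price. Such a rule is expected to shield the price from economic shocks, and also to keep emissions near a target that was set with imperfect knowledge of abatement costs. We ask how far these aims can be reconciled, and by which rule.

A\"id and Biagini (2023) \cite{AB} solve the problem for a regulator who knows the costs and observes the shocks. She refunds the shocks, and reaches her target for expected emissions at a constant price. A static cap reaches it at a higher cost. A\"id et al. (2025) \cite{AABT} add inflation to the objective, and Bonesini and Lanaro (2026) \cite{BL} optimise supply in a mean-field economy; in both, the regulator knows the cost parameters. A\"id, Cannerozzi and Ferrari (2026) \cite{ACF} derive optimal MSR thresholds in a reduced-form model with no equilibrium price. Kollenberg and Taschini (2016) \cite{KT} optimise the adjustment rate within a family of linear rules.

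A second literature starts from the asymmetry of information in Weitzman (1974) \cite{We}. Policy updating in discrete time is studied by Gerlagh and Heijmans (2018) \cite{GH} and Pizer and Prest (2020) \cite{PP}, and price-responsive supply by Roberts and Spence (1976) \cite{RS} and Karp and Traeger (2025) \cite{KaT}. The MSR is usually assessed through its \emph{waterbed effect}, the share of a change in the demand for emissions which the market undoes; see Perino (2018) \cite{Pe} and Perino, Ritz and van Benthem (2022) \cite{PRB}. Closest to our question, Gerlagh, Heijmans and Rosendahl (2021) \cite{GHR} show that quantity-based caps produce a green paradox, and Heijmans (2023) \cite{He} shows that they can destabilise the price. To our knowledge, no earlier work finds the best performance attainable by general quantity-based rules in a stochastic equilibrium model.

We keep the model of \cite{AB} and add a common shift $\theta$ in marginal abatement costs, known to the firms only. The regulator sees emissions, but cannot split them into shocks and abatement. Her difficulty is circular: the better the price offsets $\theta$, the less emissions say about $\theta$. Bernanke and Woodford (1997) \cite{BW} describe a similar circle in monetary policy. Moreover, the equilibrium depends nonlinearly on the rule, so nothing in the linear quadratic costs forces the best rule to be linear.

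Our approach rests on one identity. Take a single sector with emissions $E$, volatility $\sigma$ and abatement flexibility $\eta$, and let $P$ be the equilibrium price. For a linear rule with nonnegative weights, modified by any bounded measurable functional of the path, it reads
\begin{equation}\label{eq:intro}
1-\frac{\partial P_0}{\partial\theta}=\E\Big[\exp\Big(-\frac{\eta}{\sigma^2}\langle P,E\rangle_T\Big)\Big].
\end{equation}
The left side is one minus the waterbed effect. The rule itself does not appear. A finite-difference version holds for all rules and equilibria of linear growth, and for smooth uniformly convex costs. The proof combines two known devices: the weak formulation of forward-backward equations, see Wang and Zhang \cite{WZ}, and the linearisation of backward equations, see El Karoui, Peng and Quenez (1997) \cite{EPQ}. Markovian allowance prices with discontinuous terminal values are treated by Carmona et al. (2013) \cite{CDET} and Nam and Xu \cite{NX}.

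Our main result is the exact efficient frontier of quantity-based regulation in the model of \cite{AB}, within the linear growth class. The least worst-case loss at which the miss of the target can be held to a fraction $S$ of that of a tax is proportional to $\ln^2(1/S)$. Exactly one aggregate rule attains it. For symmetric firms this rule is a reserve acting on the bank, and the static cap is one of its special cases. The extra cost of the static cap found in \cite{AB} is then \emph{the least that any such rule must pay for the same protection against cost errors}. This trade-off disappears when supply may depend on a single price quotation.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:eq} describes its equilibria. The identity is stated in Section~\ref{sec:id}. Section~\ref{sec:opt} contains the main result and three extensions, and Section~\ref{sec:comp} places existing policies relative to the frontier. The longer proofs are in the Appendix.

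\section{The model}\label{sec:model}

There are $N$ firms and one compliance period $[0,T]$. A bar denotes an average over firms. Under abatement rates $\alpha$, the vector of cumulative emissions follows
\begin{equation}\label{eq:E}
dE_t=(\mu-\alpha_t)\,dt+\Sigma^{1/2}dW^E_t,\qquad E_0=0.
\end{equation}
The covariance matrix $\Sigma$ is invertible, and accounts for common and idiosyncratic shocks. There are also $n\ge0$ public signals $U$, such that $W=(W^E,U)$ is a standard Brownian motion of dimension $d=N+n$. The filtration of \cite{AB} corresponds to $n=1$.

The regulator observes $B=(\Sigma^{-1/2}E,U)$. We take $B$ to be the coordinate process on Wiener space, with Wiener measure $\W$ and augmented filtration $(\mathcal F_t)$. Put $B^*_t=\sup_{s\le t}|B_s|$. A progressive process $\phi$ is \emph{tempered} if $|\phi_t|\le C(1+B^*_t)$ for some constant $C$, and a random variable is tempered if this holds at $t=T$.

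We use two classical facts. For tempered $\R^d$-valued $\phi$, Girsanov's density defines a probability $\P^\phi\sim\W$ under which $W=B-\int\phi\,dt$ is a Brownian motion \cite[Corollary 3.5.16]{KS}. Every $\P^\phi$-local martingale is a stochastic integral of this $W$, because predictable representation is preserved by equivalent changes of measure. Abatement thus determines the law of $B$, and all these laws have the same null sets.

A \emph{rule} gives each firm a cumulative allocation $A^i$ which is an adapted functional of $B$. Only the totals $A^i_T$ matter. We assume that they are tempered, and impose no continuity, monotonicity or Markov property.

Abatement costs are
\[
c_i(\alpha)=(h_i+\theta)\alpha+\frac{\alpha^2}{2\eta_i},\qquad \eta_i>0.
\]
Firms know $\theta$. The regulator knows only that $\theta\in[-\Theta,\Theta]$, with $\Theta>0$, so \emph{the rule is the same for all $\theta$}. In its effect on emissions, $\theta$ is equivalent to errors $\eta_i\theta$ in the trends $\mu_i$, or to an overlapping carbon tax $-\theta$.

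Firm $i$ trades without frictions at a rate $\beta^i$, and makes a closing trade $\zeta^i$ at time $T$. Over square integrable controls, it minimises
\begin{equation}\label{eq:firm}
\E\Big[\int_0^T\big(c_i(\alpha^i_t)+P_t\beta^i_t\big)dt+P_T\zeta^i+\lambda(X^i_T)^2\Big],
\qquad X^i_T=A^i_T-E^i_T+\int_0^T\beta^i_tdt+\zeta^i,
\end{equation}
where $\lambda>0$. As in \cite{AB}, it takes the price, the shocks and its allocation as given; one may think of it as a sector of small installations. The closing trade ensures that every square integrable position can be reached.

An \emph{equilibrium} consists of a continuous tempered price, tempered abatement rates and trades summing to zero, such that each firm is optimal under the law given by \eqref{eq:E}. A rule is \emph{admissible} if it has an equilibrium for every $\theta\in[-\Theta,\Theta]$. The equilibrium price will turn out to be unique.

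The target for expected emissions is $\rho\bar\mu T$ per firm. We measure the miss by
\[
g(\theta)=\frac{\E[\bar E_T]-\rho\bar\mu T}{\bar\eta T}.
\]
A tax that meets the target at $\theta=0$ has $g(\theta)=\theta$. Let $\mathcal C(\theta)$ be the sum of the costs \eqref{eq:firm} at equilibrium. The \emph{loss} $\Delta(\theta)$ is the excess of $\mathcal C(\theta)$ over the least cost at which a fully informed regulator obtains the same expected emissions. Given $S\in[0,1]$, the regulator solves
\begin{equation}\label{eq:R}
\inf_{\text{admissible rules}}\ \sup_{|\theta|\le\Theta}\Delta(\theta)
\qquad\text{subject to}\qquad \sup_{|\theta|\le\Theta}|g(\theta)|\le S\,\Theta .
\end{equation}

\section{Market equilibrium}\label{sec:eq}

\subsection{General result}

Let $\bar H=\frac1N\sum_i\eta_ih_i$, and define
\begin{gather*}
p^*=\frac{\bar H+(1-\rho)\bar\mu}{\bar\eta},\qquad \tau=\frac1{2\lambda\bar\eta},\qquad r_t=T+\tau-t,\qquad L=\int_0^T\frac{dt}{r_t}=\ln\Big(1+\frac T\tau\Big),\\
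v=(\Sigma^{-1/2}\eta,0)\in\R^d,\qquad I=|v|^2=\eta^\top\Sigma^{-1}\eta .
\end{gather*}
Here $p^*$ is the optimal constant price of \cite{AB}, and $I$ is the rate at which emissions under a tax give Fisher information on $\theta$. When $\alpha^i=\eta_i(x-h_i)$, the drift of $B$ is
\begin{equation}\label{eq:b}
b(x)=b(0)-vx,\qquad b(0)=\big(\Sigma^{-1/2}(\mu_i+\eta_ih_i)_i,\,0\big).
\end{equation}

\begin{Proposition}\label{prop:foc}
A continuous tempered process $P$ is an equilibrium price if and only if
\begin{equation}\label{eq:price}
P\text{ is a martingale under }\P^{\,b(P-\theta)}\quad\text{and}\quad P_T=\xi,
\end{equation}
where $\xi=2\lambda(\bar E_T-\bar A_T)$. In that case $\alpha^i=\eta_i(P-\theta-h_i)$ and, writing $dP=Z\cdot dW$,
\begin{gather}
g(\theta)=p^*+\theta-P_0,\qquad \Delta(\theta)=\frac{N\bar\eta}2\,\E\int_0^Tr_t|Z_t|^2dt,\label{eq:gD}\\
\mathcal C(\theta)=\frac{N\bar\eta}{2}(T+\tau)P_0^2-\frac T2\sum_i\eta_i(h_i+\theta)^2+\Delta(\theta).\label{eq:C}
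\end{gather}
\end{Proposition}

\begin{proof}
We follow the variational argument of \cite{AB}. Take $\alpha^i$, $\alpha^i+\beta^i$ and $\zeta^i$ as controls. Then $\alpha^i$ must minimise $c_i(\alpha)-P_t\alpha$ pointwise. The remaining problem is convex, and its first order conditions are $P_t=-2\lambda\E_t[X^i_T]$ and $P_T=-2\lambda X_T^i$. Averaging over firms gives \eqref{eq:price}. Conversely, under \eqref{eq:price} the trades $\beta^i=0$ and $\zeta^i=E^i_T-A^i_T-P_T/(2\lambda)$ satisfy these conditions and clear the market.

The formula for $g$ follows from $\E[P_t]=P_0$. Next, $c_i(\alpha^i)=\frac{\eta_i}2(P^2-(h_i+\theta)^2)$, the penalties add up to $\frac{N\bar\eta}2\tau P_T^2$, and $\E[P_t^2]=P_0^2+\E\int_0^t|Z_s|^2ds$. This gives \eqref{eq:C}, with the integral in \eqref{eq:gD} as its last term. Expected emissions determine $P_0$, and an informed regulator can hold the price at that value. Hence the last term is the loss.
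\end{proof}

From now on we identify a rule with $\xi$. Every tempered $\xi$ comes from a rule, by taking $\bar A_T=\bar E_T-\xi/(2\lambda)$.

In this subsection and in Section~\ref{sec:id} we allow a more general drift in \eqref{eq:price}.

\medskip\noindent\textbf{Assumptions.} The drift $b_t(x)$ is progressive and continuously differentiable in $x$, with $|\partial_xb|\le\Lambda$, and $b_t(0)$ is tempered. The shift $\theta$ is a bounded progressive process. An \emph{equilibrium for $(\xi,\theta)$} is a continuous tempered solution of \eqref{eq:price}.

\medskip
This covers $C^2$ uniformly convex costs, for which the first step above gives $\alpha^i$ as a Lipschitz $C^1$ function of $P-\theta$. It also covers trends and costs driven by the signals. We refer to \eqref{eq:b} as the \emph{linear quadratic case}.

A rule $\xi$ is called \emph{standard} if $\xi-\xi^\circ$ is bounded for some $\xi^\circ$ such that $(\xi^\circ,0)$ has an equilibrium with bounded volatility $Z^\circ$. Every bounded $\xi$ is standard, with $\xi^\circ=0$.

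\begin{Theorem}\label{th:eq}
Under the Assumptions, each pair $(\xi,\theta)$ has at most one equilibrium. If $\xi$ is standard, the equilibrium $P^\theta$ exists for every $\theta$, and $\|P^{\theta_1}-P^{\theta_2}\|_\infty\le C\|\theta_1-\theta_2\|_\infty$ for $\theta_1,\theta_2$ in any given bounded set.
\end{Theorem}

The proof is in Appendix~\ref{app:eq}.

\subsection{Linear rules}

Consider the linear quadratic case with constant $\theta$. Let $e^*_i=\mu_i-\eta_i(p^*-h_i)$, so that $\bar e^*=\rho\bar\mu$. Choose $a\in\R^N$ with $a\cdot\eta=1$, a Lipschitz weight $k\ge0$ and $p\in\R$. A \emph{linear rule} is
\begin{equation}\label{eq:lin}
\xi=p+\int_0^Tk(t)\,dY_t,\qquad Y_t=a\cdot(E_t-e^*t).
\end{equation}
It is tempered, by integration by parts.

\begin{Lemma}\label{lem:lin}
Put $K(t)=1+\int_t^Tk(s)ds$. The equilibrium price of \eqref{eq:lin} is
\[
P_t=p^*+\theta+\frac1{K(t)}\Big(p-p^*-\theta+\int_0^tk\,dY\Big),\qquad Z_t=\frac{k(t)}{K(t)}\,(\Sigma^{1/2}a,0).
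\]
Consequently
\[
g(\theta)=\frac{p^*+\theta-p}{K(0)},\qquad \Delta(\theta)=\frac{N\bar\eta}2\,a^\top\Sigma a\int_0^Tr_t\frac{k(t)^2}{K(t)^2}dt .
\]
\end{Lemma}

\begin{proof}
Let $y=P-p^*-\theta$. Under the law induced by $P$, we have $dY=-y\,dt+a^\top\Sigma^{1/2}dW^E$. Since $d(Ky)=k\,dY$ and $K'=-k$, it follows that $K\,dy=k\,a^\top\Sigma^{1/2}dW^E$. Thus $P$ is a martingale, and $P_T=\xi$.
\end{proof}

The static cap is the linear rule with $a=\1/(N\bar\eta)$ and $k=1/\tau$. Hence every rule whose total supply is bounded is standard. This includes reserves with thresholds, delays and cancellation clauses, as long as their interventions are bounded.

\section{The waterbed identity}\label{sec:id}

For an equilibrium $P$ with $dP=Z\cdot dW$, write $x=P-\theta$ and
\[
\Gamma_t=-\int_0^t\partial_xb_s(x_s)\cdot Z_s\,ds .
\]
In the linear quadratic case, this is a covariation of price and emissions:
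\[
\Gamma_t=\int_0^tv\cdot Z_s\,ds=\big\langle P,\ \eta^\top\Sigma^{-1}E\big\rangle_t .
\]
Given a second equilibrium $\tilde P$ with shift $\tilde\theta$ and law $\tilde\P$, put $\tilde x=\tilde P-\tilde\theta$ and
\[
\tilde v_t=-\int_0^1\partial_xb_t\big(x_t+y(\tilde x_t-x_t)\big)dy,\qquad\tilde\Gamma_t=\int_0^t\tilde v_s\cdot Z_s\,ds .
\]
Note that $\tilde\Gamma$ uses the volatility of the \emph{first} equilibrium. In the linear quadratic case, $\tilde\Gamma=\Gamma$.

\begin{Theorem}\label{th:id}
Let the Assumptions hold.
\begin{enumerate}[\upshape (i)]
\item If $P$ and $\tilde P$ are equilibria for $(\xi,\theta)$ and $(\xi,\theta+\delta)$, where $\delta\neq0$ is a constant, then
\begin{equation}\label{eq:id}
1-\frac{\tilde P_t-P_t}{\delta}=\tilde\E_t\Big[e^{-(\tilde\Gamma_T-\tilde\Gamma_t)}\Big],\qquad 0\le t\le T.
\end{equation}
\item If $\xi$ is standard, then for every bounded progressive process $\delta$,
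\begin{equation}\label{eq:resp}
\frac{d}{d\epsilon}P_0^{\theta+\epsilon\delta}\Big|_{\epsilon=0}=\E\int_0^T\delta_t\,e^{-\Gamma_t}d\Gamma_t .
\end{equation}
For $\delta\equiv1$, the right side is $1-\E[e^{-\Gamma_T}]$.
\item In the linear quadratic case, let $\xi$ have an equilibrium for every constant $\theta$ in an interval. Then $g$ is strictly increasing there. At every interior point where $g$ has a finite derivative, hence almost everywhere,
\begin{equation}\label{eq:dg}
g'(\theta)\ge\E\big[e^{-\Gamma_T}\big],
\end{equation}
where the right side refers to the equilibrium at $\theta$.
\end{enumerate}
\end{Theorem}

The proof is in Appendices~\ref{app:id} and~\ref{app:loc}. Three consequences are worth recording.
\begin{enumerate}[\upshape (i)]
\item In the linear quadratic case, the waterbed effect of a standard rule is $1-g'=1-\E[e^{-\Gamma_T}]$, which gives \eqref{eq:intro}. It can be computed from $\eta$ and the joint law of price and emissions, without knowing the rule. For linear rules $\Gamma_t=\ln(K(0)/K(t))$ is deterministic, so one trajectory suffices.

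\item For a standard rule and general costs, the Jensen and Cauchy--Schwarz inequalities give
\[
1-\frac{\partial P_0}{\partial\theta}\ge\exp\Big(-\Lambda\sqrt{T\operatorname{Var}(P_T)}\Big).
\]
A price that offsets most of a cost shift must therefore be volatile.

\item Formula \eqref{eq:resp} also dates the response. In the linear quadratic case, an announced deterministic shift $\delta_t$ changes $\E[\bar E_T]$, to first order, by $\bar\eta\int_0^T\delta_t(1-w(t))dt$. Here $w(t)=T\,\E[e^{-\Gamma_t}v\cdot Z_t]$ is the waterbed effect at date $t$, and
\begin{equation}\label{eq:w}
\frac1T\int_t^Tw(s)\,ds=\E[e^{-\Gamma_t}]-\E[e^{-\Gamma_T}].
\end{equation}
The time average of $w$ is thus $1-g'$. When $g'$ is close to zero, a substantial fall of $w$ below one over part of the period forces $w>1$ elsewhere. An announced fall in demand at those dates raises total emissions. This is a stochastic form of the green paradox of \cite{GHR}.
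\end{enumerate}

\section{Optimal dynamic regulation}\label{sec:opt}

We return to the linear quadratic case for the rest of the main text.

\subsection{Main result}

For $S>0$, define
\[
V(S)=\frac{N\bar\eta}{2IL}\Big(\ln^+\frac1S\Big)^2 .
\]
This function is convex and nonincreasing.

\begin{Theorem}\label{th:main}
In the model of Section~\ref{sec:model}, the following hold.
\begin{enumerate}[\upshape (1)]
\item No admissible rule gives the same expected emissions at two values of $\theta$. In particular, \eqref{eq:R} is infeasible for $S=0$.
\item Every admissible rule satisfies $\Delta(\theta)\ge V(g'(\theta))$ for almost every $\theta$.
\item For $S\in(0,1]$, the value of \eqref{eq:R} is
\begin{equation}\label{eq:value}
V(S)=\frac{N\bar\eta}{2\,\eta^\top\Sigma^{-1}\eta}\ \frac{\ln^2(1/S)}{\ln(1+2\lambda\bar\eta T)} .
\end{equation}
\item For $S\in(0,1]$, put $\gamma=\ln(1/S)/L$. A rule is optimal if and only if $\bar A_T=\bar E_T-\xi^*/(2\lambda)$ almost surely, where
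\begin{equation}\label{eq:opt}
\xi^*=p^*+\frac\gamma\tau\int_0^T\Big(1+\frac{T-t}{\tau}\Big)^{\gamma-1}dY^*_t,
\qquad Y^*_t=\frac{\eta^\top\Sigma^{-1}(E_t-e^*t)}{\eta^\top\Sigma^{-1}\eta}.
\end{equation}
Under this rule, for every $\theta$,
\[
g(\theta)=S\theta,\qquad\Delta(\theta)=V(S),\qquad P_t=p^*+(1-S)\theta+\int_0^t\frac{\gamma}{I\,r_s}\,v\cdot dW_s .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Item (1) is the strict monotonicity in Theorem~\ref{th:id}(iii). At an interior point of differentiability of $g$, \eqref{eq:dg} and the Jensen and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:chain}
\ln\frac1{g'(\theta)}\le\E[\Gamma_T]=\E\int_0^T\frac{v}{\sqrt{r_t}}\cdot\sqrt{r_t}\,Z_t\,dt\le\Big(IL\ \E\int_0^Tr_t|Z_t|^2dt\Big)^{1/2}.
\end{equation}
Together with \eqref{eq:gD}, this proves (2).

The rule \eqref{eq:opt} is linear, with $a=\Sigma^{-1}\eta/I$ and $K(t)=(r_t/\tau)^\gamma$. Thus $a^\top\Sigma a=1/I$, $k/K=\gamma/r$ and $K(0)=1/S$. Lemma~\ref{lem:lin} gives the formulas at the end of (4). In particular, $\xi^*$ is feasible and its loss is $V(S)$.

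It remains to show that a feasible rule $\xi$ with $\sup_\theta\Delta(\theta)\le V(S)$ equals $\xi^*$. By (2), $g'\ge S$ almost everywhere. Since $g$ is increasing,
\[
g(\theta)\ge g(-\Theta)+S(\theta+\Theta)\ge S\theta,\qquad g(\theta)\le g(\Theta)-S(\Theta-\theta)\le S\theta .
\]
Hence $g(\theta)=S\theta$ on the whole interval. Take $\theta=0$. Then $P_0=p^*$, the left side of \eqref{eq:chain} is $\ln(1/S)$, and the right side is at most $\ln(1/S)$. Equality in Cauchy--Schwarz forces $Z_t=\gamma v/(Ir_t)$. As $dY^*=(p^*-P)dt+v\cdot dW/I$, the price solves
\[
dP_t=\frac\gamma{r_t}\big(dY^*_t+(P_t-p^*)dt\big),\qquad P_0=p^*.
\]
This linear equation has one solution for each path of $Y^*$, and the equilibrium of $(\xi^*,0)$ solves it too. Therefore $\xi=P_T=\xi^*$ almost surely.
\end{proof}

Call the economy \emph{balanced} if $\Sigma\1$ is proportional to $\eta$, as it is for symmetric firms. Then $\bar\eta Y^*_t=\bar E_t-\rho\bar\mu t$, and the optimal rule takes the form of a reserve. Let the surplus $\Xi$ solve
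\[
d\Xi_t=\rho\bar\mu\,dt-d\bar E_t-\frac{1-\gamma}{T+\tau-t}\,\Xi_t\,dt,\qquad\Xi_0=0.
\]
Then $\Xi_T=-\bar\eta\int_0^T(r_t/\tau)^{\gamma-1}dY^*_t$, so \eqref{eq:opt} says that $\bar X_T=-p^*/(2\lambda)+\gamma\,\Xi_T$. For $\gamma\le1$, the regulator therefore proceeds as follows. She debits $p^*/(2\lambda)$ per firm, and issues allowances at the target rate. She withdraws any surplus, or covers any deficit, at the proportional rate $(1-\gamma)/(T+\tau-t)$. At maturity she cancels the fraction $1-\gamma$ of what is left of it.

In an unbalanced economy, total emissions are the wrong trigger. The index $Y^*$ uses the generalised least squares weights for estimating $\theta$.

\subsection{Extensions}

\paragraph{Cap-and-trade mechanism.}
Replace the quadratic penalty by a fine $\Pi\,(X^i_T)^-$, and consider rules with $\bar A_T\ne\bar E_T$ almost surely. The optimality condition for $\zeta^i$ now says that $P_T\in[0,\Pi]$, with $P_T=\Pi$ if firm $i$ is short and $P_T=0$ if it is long. So \eqref{eq:price} again describes the equilibrium, with
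\[
\xi=\Pi\,\1_{\{\bar E_T>\bar A_T\}},
\]
as in \cite{CDET}. The event can be any element of $\mathcal F_T$. Prices are automatically bounded, and by Theorem~\ref{th:eq} every such rule has exactly one equilibrium price for each $\theta$. We count fines as transfers, so the loss is the excess abatement cost
\[
\Delta_0(\theta)=\frac{N\bar\eta}2\int_0^T\operatorname{Var}(P_t)\,dt=\frac{N\bar\eta}2\,\E\int_0^T(T-t)|Z_t|^2dt .
\]
Let $V_0(S)$ be the value of \eqref{eq:R} for these rules and this loss.

\begin{Theorem}\label{th:cap}
Suppose that $n\ge1$, $0<S<1$ and $[p^*-\Theta,p^*+\Theta]\subset(0,\Pi)$. Let $\Sigma$ vary so that $I\to\infty$, all other parameters being fixed. Then
\[
V_0(S)=\big(1+o(1)\big)\,\frac{N\bar\eta}{2I}\ \frac{\ln^2(1/S)}{\ln(I\,\Pi^2T)} .
\]
\end{Theorem}

The proof is in Appendix~\ref{app:cap}. The squared logarithm is thus not an artefact of the quadratic penalty. The signal serves only to run a final lottery in the upper bound.

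\paragraph{Bayesian regulator.}
Let $\theta$ have a centred Gaussian density $\pi$ with variance $\varsigma^2$. The regulator minimises social cost plus a damage from expected emissions,
\[
J=\int\Big(\mathcal C(\theta)+d_1g(\theta)+\frac{d_2}2g(\theta)^2\Big)\pi(\theta)d\theta,\qquad d_2\ge0,
\]
over rules with an equilibrium for every real $\theta$. The integral may be read as an outer integral. Put $m=N\bar\eta(T+\tau)+d_2$ and $S_0=1-d_2/m$.

\begin{Proposition}
The minimum of $J$ is attained by \eqref{eq:opt} plus a constant, with $S\in[S_0,1]$ the minimiser of $\frac{m\varsigma^2}2(S-S_0)^2+V(S)$.
\end{Proposition}

\begin{proof}
By \eqref{eq:gD} and \eqref{eq:C}, up to a term independent of the rule,
\[
J=\int\Big(\frac m2\big(g(\theta)-g_0-S_0\theta\big)^2+\Delta(\theta)\Big)\pi(\theta)d\theta
\]
for some constant $g_0$. We may assume $g\in L^2(\pi)$. Let $S=\varsigma^{-2}\int\theta g\pi\,d\theta$. As $g$ is increasing, integration by parts gives $S=\int\pi\,dg\ge\int g'\pi\,d\theta>0$. Then $\int\Delta\pi\,d\theta\ge V(S)$, by Theorem~\ref{th:main}(2) and Jensen's inequality. Projection on the function $\theta$ in $L^2(\pi)$ bounds the first term of $J$ below by $\frac{m\varsigma^2}2(S-S_0)^2$. The sum of the two bounds is strictly convex, with its minimum in $[S_0,1]$. By Lemma~\ref{lem:lin}, both are attained by $\xi^*-g_0/S$.
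\end{proof}

\paragraph{Ruling out the green paradox.}
For a linear rule, $w(t)=Tk(t)/K(0)$. The rule \eqref{eq:opt} has $w(T)=\gamma ST/\tau$, which may exceed one. Suppose that $\tau/(ST)<\gamma<1$, and that the regulator insists on $w\le1$. Put $c=ST-\tau>0$, and choose $\hat r\in(\tau,T+\tau)$ with
\[
\frac{\hat r}{c+\hat r}\ln\frac{T+\tau}{\hat r}-\ln\frac T{c+\hat r}=0 .
\]
A root exists, because the left side is $L(\tau/(ST)-\gamma)<0$ at $\tau$ and $\ln(1+S)>0$ at $T+\tau$. With $\hat\gamma=\hat r/(c+\hat r)$ and $\hat t=T+\tau-\hat r$, define
\[
K(t)=\frac1S\Big(\frac{r_t}{T+\tau}\Big)^{\hat\gamma}\quad(t\le\hat t),\qquad K(t)=\frac{c+r_t}{ST}\quad(t\ge\hat t).
\]

\begin{Proposition}
Fix $\theta$. Among standard rules with $g'(\theta)\le S$ and $w\le1$ almost everywhere, the loss $\Delta(\theta)$ is minimised by $p^*+\int_0^Tk\,dY^*$ with $k=-K'$.
\end{Proposition}

\begin{proof}
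The function $K$ is $C^1$, with $K(0)=1/S$ and $K(T)=1$. The candidate has $w=STk$, which increases up to $\hat t$ and equals one afterwards, so it is feasible. Mark its processes with a hat. Then $\hat Z=qv/(Ir)$, where $q=rk/K$ is positive, constant on $[0,\hat t]$ and decreasing on $[\hat t,T]$.

For any feasible rule, \eqref{eq:w} gives $\E[e^{-\Gamma_t}]\le S+(T-t)/T=(c+r_t)/T$. By Jensen's inequality, $f(t)=\E[\Gamma_t]-\hat\Gamma_t$ is nonnegative on $[\hat t,T]$. Hence
\[
\E\int_0^Tr\big(|Z|^2-|\hat Z|^2\big)dt\ge2\,\E\int_0^Tr\hat Z\cdot(Z-\hat Z)dt=\frac2I\Big(q(T)f(T)-\int_{\hat t}^Tf\,dq\Big)\ge0.\qedhere
\]
\end{proof}

The weight is constant after $\hat t$. In a balanced economy, the reserve thus stops its continuous interventions at that date and makes only the final adjustment. The waterbed is punctured for a limited time, a feature that Perino \cite{Pe} identified in the European rules.

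\section{Comparison with existing policies}\label{sec:comp}

Let $\sigma^2=\1^\top\Sigma\1/N^2$ be the variance rate of $\bar E$.

\subsection{Static allocation}

By Lemma~\ref{lem:lin}, the static cap calibrated at $\theta=0$ has
\[
g(\theta)=e^{-L}\theta,\qquad\Delta^{\rm stat}=\frac{N\sigma^2}{2\bar\eta}\ln(1+2\lambda\bar\eta T).
\]
The second formula is the cost gap found in \cite{AB}. The frontier at $S=e^{-L}$ is $\Delta^{\rm stat}\,\bar\eta^2/(I\sigma^2)$. By Cauchy--Schwarz, $\bar\eta^2\le I\sigma^2$, with equality exactly in a balanced economy. So \emph{the static cap solves \eqref{eq:R} at $S=e^{-L}$ if and only if the economy is balanced}. In that case $V(S)=\gamma^2\Delta^{\rm stat}$ for all $S\in(0,1]$.

\subsection{Constant price and pure tax}

At $S=1$ the optimal rule is $\xi^*=p^*$. For $\theta=0$ it gives the optimal aggregate allocation of \cite{AB}. For any $\theta$ it induces the same abatement as a tax $p^*$. Its loss is zero, and it offers no protection against cost errors.

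\subsection{MSR-like policy}

The MSR-like policy of \cite{AB} pulls the bank towards a deterministic path at a constant rate $\nu>0$. It is linear, with $k(t)=e^{-\nu(T-t)}/\tau$. This is not a power of $r_t$, so by uniqueness the policy lies strictly above the frontier. The same is true of every rule with bounded, non-constant total supply that satisfies the constraint in \eqref{eq:R}: the optimal $\bar A_T$ is affine in the path, and so is either constant or unbounded.

\subsection{Price-indexed policy}

The obstruction comes entirely from ignoring the price. In the spirit of \cite{RS,KaT}, let supply depend on the opening price $P_0$, which firms take as given.

\begin{Proposition}
In the model of Section~\ref{sec:model}, fix $\varepsilon>0$ and let
\[
\bar A_T=\bar E_T-\frac1{2\lambda}\Big(P_0+\varepsilon\big(\bar E_T-\rho\bar\mu T\big)\Big).
\]
For every $\theta\in\R$ there is a unique equilibrium price, and
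\[
g(\theta)=0,\qquad\Delta(\theta)\le\frac{N\bar\eta\sigma^2}{2}\Big(\frac{T^2}2+\tau T\Big)\varepsilon^2 .
\]
\end{Proposition}

\begin{proof}
Replace $P_0$ in the rule by a number $p$. This gives the linear rule with $a=\1/(N\bar\eta)$ and $k=\varepsilon\bar\eta$. Its unique equilibrium opens at $p^*+\theta+(p-p^*-\theta)/K(0)$. As $K(0)>1$, this equals $p$ exactly when $p=p^*+\theta$. Lemma~\ref{lem:lin} and $K\ge1$ give the rest.
\end{proof}

This rule needs only the target and the penalty coefficient. It does rely on exact martingale pricing: an expected price change of size $z$ over the period would move expected emissions per firm by $z/\varepsilon$.

\subsection{Numerical illustrations}

The calibration of \cite{AB} is symmetric and has $2\lambda\bar\eta T=9000$, so $L\approx9.11$. The table reports losses as percentages of $\Delta^{\rm stat}$. The last column is the linear rule with constant weight and the same $S$, which refunds a fixed share of all emissions.

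\begin{center}
\begin{tabular}{cccc}
\hline
$S$ & $\gamma$ & optimal rule & constant weight\\
\hline
$0.5$ & $0.076$ & $0.6\%$ & $2.1\%$\\
$0.1$ & $0.253$ & $6.4\%$ & $15.4\%$\\
$0.01$ & $0.506$ & $25.6\%$ & $39.8\%$\\
$1/9001$ & $1$ & $100\%$ & $100\%$\\
\hline
\end{tabular}
\end{center}

Nine tenths of a cost error can thus be offset at about six per cent of the loss of the static cap. Attaining these values requires continuous monitoring, especially near maturity. Under annual reporting, the third column remains a lower bound.

\section{Conclusion}

When supply responds only to noisy emissions and exogenous signals, the response of the price to costs is tied to its response to noise by an exact identity. In the linear quadratic model, this identity determines the efficient frontier over all rules of linear growth, and the unique aggregate rule at each of its points. For symmetric firms, neither the constant price policy nor the static cap dominates the other, while a price-indexed rule comes arbitrarily close to the advantages of both. These conclusions concern competitive, risk neutral firms, one compliance period and a target stated in expectation. For nonquadratic abatement costs we have proved the identity and a volatility bound, but not the exact frontier.

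\appendix
\section{Proofs and computations}

Constants $C$ may change from line to line. For tempered drifts $\phi,\psi$, the relative entropy of $\P^\phi$ with respect to $\P^\psi$, given $\mathcal F_t$, is $\frac12\E^\phi_t\int_t^T|\phi_s-\psi_s|^2ds$. Pinsker's inequality therefore gives, for bounded $F$,
\begin{equation}\label{eq:pinsker}
\big|\E^\phi_t[F]-\E^\psi_t[F]\big|\le\|F\|_\infty\Big(\E^\phi_t\int_t^T|\phi_s-\psi_s|^2ds\Big)^{1/2}.
\end{equation}
We also use the Burkholder inequality for continuous martingales starting at zero, in the form $\|M_T\|_p\le2\sqrt p\,\|\langle M\rangle_T^{1/2}\|_p$ for $p\ge2$; see Carlen and Kr\'ee (1991) \cite{CK}.

\begin{Lemma}\label{lem:exp}
Let $\phi,\psi$ be tempered, let $P$ be a continuous tempered $\P^\phi$-martingale, and put $Q=\langle P\rangle_T^{1/2}$. Then $\E^\psi[e^{\varepsilon Q}]<\infty$ for some $\varepsilon>0$.
\end{Lemma}

\begin{proof}
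Work under $\P^\psi$, with Brownian motion $W^\psi$. By Gronwall's lemma, $H=1+B_T^*$ is at most $C(1+\sup_t|W^\psi_t|)$. Hence $\|H\|_p\le C\sqrt p$ for $p\ge2$. We have $dP=Z\cdot(dW^\psi+(\psi-\phi)dt)$. Let $T_j$ be the first time $\langle P\rangle$ reaches $j$, capped at $T$, and let $Q_j=\langle P\rangle_{T_j}^{1/2}$. By It\^o's formula,
\[
Q_j^2=P_{T_j}^2-P_0^2-2\int_0^{T_j}PZ\cdot dW^\psi-2\int_0^{T_j}PZ\cdot(\psi-\phi)\,dt .
\]
Taking $L^p$ norms and using H\"older's inequality,
\[
\|Q_j\|_{2p}^2\le C\big(\|H^2\|_p+\sqrt p\,\|HQ_j\|_p+\|H^2Q_j\|_p\big)\le Cp\,\big(1+\|Q_j\|_{2p}\big),
\]
with $C$ independent of $j$ and $p$. Thus $\|Q\|_{2p}\le Cp$, and the exponential series converges for small $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:id}(i) and of uniqueness}\label{app:id}

Allow also $\delta=0$, and put $u=x-\tilde x=\delta-(\tilde P-P)$. Since the rule is the same, $u_T=\delta$. The two drifts differ by $b(\tilde x)-b(x)=\tilde vu$, so $dW=d\tilde W+\tilde vu\,dt$. Hence
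\[
du=dP-d\tilde P=(Z-\tilde Z)\cdot d\tilde W+u\,d\tilde\Gamma ,
\]
and $e^{-\tilde\Gamma}u$ is a $\tilde\P$-local martingale.

Take $\varepsilon$ from Lemma~\ref{lem:exp}, applied under $\tilde\P$. Choose a partition $(t_j)$ of $[0,T]$ whose mesh $h$ satisfies $2\Lambda\sqrt h\le\varepsilon$. On each interval the oscillation of $\tilde\Gamma$ is at most $\Lambda\sqrt h\,Q\le\varepsilon Q/2$. On $[t_j,t_{j+1}]$, the local martingale $e^{-(\tilde\Gamma_t-\tilde\Gamma_{t_j})}u_t$ is therefore dominated by $e^{\varepsilon Q/2}\sup_t|u_t|$. This variable is integrable by Cauchy--Schwarz. It follows that
\[
u_t=\tilde\E_t\Big[e^{-(\tilde\Gamma_{t_{j+1}}-\tilde\Gamma_t)}u_{t_{j+1}}\Big],\qquad t_j\le t\le t_{j+1}.
\]
If $\delta=0$, backward induction gives $u\equiv0$, which is uniqueness. If $\delta\ne0$, it gives $u/\delta>0$. The tower property for positive variables then joins the intervals, and yields \eqref{eq:id}. \qed

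\subsection{Proof of Theorem~\ref{th:eq}}\label{app:eq}

Uniqueness has just been proved. Let $\xi$ be standard, with reference equilibrium $P^\circ$ and drift $b^\circ=b(P^\circ)$. For a bounded continuous adapted process $R$, let $b^R=b(P^\circ+R-\theta)$, and let $\E^R$ be the expectation under this drift. Define
\[
\Psi(R)_t=\E^R_t[\xi]-P^\circ_t=\E^R_t\Big[\xi-\xi^\circ+\int_t^TZ^\circ_s\cdot(b^R_s-b^\circ_s)\,ds\Big].
\]
If $R$ is a fixed point of $\Psi$, then $P^\circ+R$ is an equilibrium.

Put $\kappa=\Lambda\|Z^\circ\|_\infty$ and take $c\ge\|\xi-\xi^\circ\|_\infty+\kappa T\|\theta\|_\infty$. If $|R_t|\le ce^{\kappa(T-t)}$ for all $t$, then the variable in square brackets obeys the same bound. So this closed set is preserved by $\Psi$. For $R^1,R^2$ in it, \eqref{eq:pinsker} gives
\[
|\Psi(R^1)_t-\Psi(R^2)_t|\le C\,\Big\|\int_t^T|R^1_s-R^2_s|^2ds\Big\|_\infty^{1/2}.
\]
In the complete norm $\|\sup_te^{-j(T-t)}|R_t|\,\|_\infty$, the Lipschitz constant of $\Psi$ is therefore at most $C/\sqrt{2j}$. For large $j$, $\Psi$ is a contraction.

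For two shifts in a bounded set, choose one $c$ for both. The same estimate holds with $|R^1-R^2|+|\theta_1-\theta_2|$ in place of $|R^1-R^2|$. Applied to the two fixed points, it gives the Lipschitz bound. \qed

\subsection{Proof of Theorem~\ref{th:id}(ii) and (iii)}\label{app:loc}

(ii) With the notation above and $R=P-P^\circ$, the martingale
\[
\int_0^t(Z-Z^\circ)\cdot dW=R_t-R_0+\int_0^tZ^\circ\cdot(b^R-b^\circ)\,ds
\]
is bounded. The bracket of a bounded martingale has a finite exponential moment. As $Z^\circ$ is bounded, $Q=\langle P\rangle_T^{1/2}$ has exponential moments of all orders under $\P$.

Let $\tilde P=P^{\theta+\epsilon\delta}$ with $|\epsilon|\le1$, and $D=\tilde P-P$. By Theorem~\ref{th:eq}, both $D$ and the difference of the drifts are bounded by $C|\epsilon|$. So $d\tilde\P/d\P$ belongs to $L^2(\P)$, and tends to one there as $\epsilon\to0$. As in Appendix~\ref{app:id},
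\[
dD=(\tilde Z-Z)\cdot d\tilde W-(\epsilon\delta-D)\,d\tilde\Gamma .
\]
Hence $e^{-\tilde\Gamma}D+\epsilon\int\delta e^{-\tilde\Gamma}d\tilde\Gamma$ is a $\tilde\P$-local martingale. It is dominated by $C(1+Q)e^{\Lambda\sqrt TQ}\in L^2(\P)$, so it is a martingale. Since $D_T=0$,
\[
\frac{D_0}\epsilon=\tilde\E\int_0^T\delta_te^{-\tilde\Gamma_t}d\tilde\Gamma_t .
\]
As $\epsilon\to0$, $\tilde v$ converges pointwise and boundedly to $-\partial_xb(x)$. By dominated convergence, the integral converges in $L^2(\P)$ to that in \eqref{eq:resp}. This proves (ii).

\medskip\noindent
(iii) Here $\tilde\Gamma=\Gamma$ and $u_0=g(\theta+\delta)-g(\theta)$. So \eqref{eq:id} shows that $g$ is strictly increasing.

Let $\theta$ be an interior point of differentiability, and let $\delta_j\downarrow0$. Write $\P^j$ for the equilibrium law at $\theta+\delta_j$, and $u^j$ for the corresponding process $u$. By (i), $u^j>0$. By (i) applied to the shifts $\theta+\delta_{j+1}$ and $\theta+\delta_j$, the sequence $u^j$ decreases. Its limit $u^\infty\ge0$ is tempered. The law $\P^j$ has drift $b(x)+vu^j$; let $\P^\infty$ have drift $b(x)+vu^\infty$. By \eqref{eq:pinsker} and dominated convergence under $\P^\infty$, we have $\P^j\to\P^\infty$ in total variation.

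For each $t$, \eqref{eq:id} gives
\[
\E^j\big[1\wedge(e^{-\Gamma_t}u^\infty_t)\big]\le\E^j\big[e^{-\Gamma_t}u^j_t\big]=g(\theta+\delta_j)-g(\theta)\longrightarrow0 .
\]
Thus $u^\infty_t=0$ almost surely, and $\P^\infty=\P$. Finally, for every $c>0$,
\[
g'(\theta)=\lim_j\E^j[e^{-\Gamma_T}]\ge\lim_j\E^j[c\wedge e^{-\Gamma_T}]=\E[c\wedge e^{-\Gamma_T}].
\]
Let $c\to\infty$. \qed

\subsection{Proof of Theorem~\ref{th:cap}}\label{app:cap}

Put $\ell=\ln(I\Pi^2T)$. Problem \eqref{eq:price} does not involve $\lambda$ once $\xi$ is given. So we may use \eqref{eq:chain} and \eqref{eq:opt} with any $\tau>0$, and with the corresponding $r$ and $L$.

\medskip\noindent\emph{Lower bound.}
A feasible rule has $\int_{-\Theta}^\Theta g'\,d\theta\le2S\Theta$. So $g'(\theta)\le S$ at some interior point of differentiability. There, \eqref{eq:chain} and $\E\int_0^T|Z|^2dt\le\Pi^2$ give
\[
\E\int_0^T(T-t)|Z_t|^2dt\ge\frac{\ln^2(1/S)}{I\ln(1+T/\tau)}-\tau\Pi^2 .
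\]
Choose $\tau=1/(I\Pi^2\ell^2)$. Then $\ln(1+T/\tau)\sim\ell$ and $\tau\Pi^2=o(1/(I\ell))$, which gives the lower bound.

\medskip\noindent\emph{Upper bound: truncation.}
Fix $S_1\in(0,S)$ and take $\tau=1/(I\Pi^2)$, so that $L\sim\ell$. Let $\xi^*$ be the rule \eqref{eq:opt} for $S_1$ and this $\tau$, with price $P^*$, deterministic volatility $Z^*$ and function $K$. Then
\[
1\le K\le\frac1{S_1},\qquad\int_0^T|Z^*|^2dt\le\gamma^2\Pi^2=O(\ell^{-2}),\qquad\int_0^T(T-t)|Z^*|^2dt\le\frac{\ln^2(1/S_1)}{IL}.
\]
Let $\xi^1$ be the projection of $\xi^*$ on $[0,\Pi]$. Let $P^1$ solve \eqref{eq:price} for $\xi^1$, with law $\P^1$ and Brownian motion $W^1$. Since $v\cdot Z^*=k/K$,
\[
dP^*=Z^*\cdot dW^1-\frac kK(P^1-P^*)\,dt .
\]
Hence $M=K(P^1-P^*)$ satisfies $dM=K(Z^1-Z^*)\cdot dW^1$. It is a square integrable $\P^1$-martingale, with $M_T=\xi^1-\xi^*$.

Let $G=P^*_0+\int Z^*\cdot dW^1$ and $F=P^1-G=M_0/K(0)+\int dM/K$. Then
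\[
\E^1[M_TF_T]=\frac{M_0^2}{K(0)}+\E^1\int_0^T\frac{d\langle M\rangle}K\ \ge\ \max\big(\E^1[F_T^2],\ S_1\E^1[M_T^2]\big).
\]
By the projection property, $M_T(\xi^1-y)\le0$ for all $y\in[0,\Pi]$. Taking for $y$ the projection of $G_T$ gives $M_TF_T\le|M_T|\operatorname{dist}(G_T,[0,\Pi])$. By Cauchy--Schwarz,
\[
\E^1[F_T^2]\le\E^1[M_TF_T]\le S_1^{-1}\,\E^1\big[\operatorname{dist}(G_T,[0,\Pi])^2\big].
\]
Now $G_T$ is Gaussian, with mean in $[p^*-\Theta,p^*+\Theta]$ and variance $O(\ell^{-2})$. So the right side is $O(e^{-c\ell^2})$ for some $c>0$, uniformly in $\theta$. This is $o(1/(I\ell))$. Since $P^1=G+F$, the rule $\xi^1$ satisfies, uniformly in $\theta$,
\begin{equation}\label{eq:trunc}
g(\theta)=S_1\theta+o(1),\qquad\Delta_0(\theta)\le\big(1+o(1)\big)\frac{N\bar\eta}{2I}\,\frac{\ln^2(1/S_1)}{\ell}.
\end{equation}

\medskip\noindent\emph{Upper bound: lottery.}
It remains to obtain a terminal value in $\{0,\Pi\}$. Fix $\Sigma$. Let $\Phi$ be the standard normal distribution function and $U^1$ the first signal. For small $\epsilon>0$, put
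\[
\mathcal U=\Phi\Big(\frac{U^1_T-U^1_{T-\epsilon}}{\sqrt\epsilon}\Big),\qquad\xi^2=\Pi\,\1_{\{\Pi\,\mathcal U\le\xi^1\}} .
\]
Under $\W$, $\mathcal U$ is uniform and independent of $\sigma(E)\vee\mathcal F_{T-\epsilon}$, while $\xi^1$ is a function of $E$. So $\E^\W_{T-\epsilon}[\xi^2-\xi^1]=0$. Both equilibrium drifts are bounded, so \eqref{eq:pinsker} gives $|P^2_{T-\epsilon}-P^1_{T-\epsilon}|\le C\sqrt\epsilon$, where $P^2$ is the price for $\xi^2$.

Let $f(t)=\|\sup_{t\le s\le T-\epsilon}|P^2_s-P^1_s|\,\|_\infty^2$. The martingale property and \eqref{eq:pinsker} give
\[
f(t)\le C\epsilon+C\int_t^{T-\epsilon}f(s)\,ds .
\]
By Gronwall's lemma, $f(0)\le C\epsilon$. By \eqref{eq:pinsker} again, the two laws are within $C\sqrt\epsilon$ in total variation. These constants are uniform in $|\theta|\le\Theta$. As prices are bounded, $g$ and $\Delta_0$ for $\xi^2$ converge uniformly to those for $\xi^1$ as $\epsilon\to0$.

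For large $I$, \eqref{eq:trunc} gives $\sup|g|<S\Theta$ for $\xi^1$. Hence $\xi^2$ is feasible for small $\epsilon$, and $V_0(S)$ obeys the bound in \eqref{eq:trunc}. Let $I\to\infty$ and then $S_1\uparrow S$. \qed

\end{document}
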